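\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}^{n-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{An optimization problem on the sphere with non-convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize the average of an increasing function $g$ of the distance to the
points of a convex subset of $\Sp$. Maurer proved that the minimizer is unique
for convex $g$. We show that there is only one local minimum as soon as
$(M-g)^{-1/(n-1)}$ is convex for some constant $M$, and that all assumptions on
the shape of $g$ can be dropped if and only if $n\le 3$. The main tool is an
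inequality of Brunn--Minkowski type for the intersection of a convex set with a
moving spherical cap.
\end{abstract}

\section{Introduction}

Let $K\ne\R^n$ be a closed convex cone with nonempty interior, and write $\rho$
and $\sigma$ for geodesic distance and surface measure on the unit sphere $\Sp$.
A \emph{cost} is a continuous, strictly increasing function
$g:[0,\pi]\to\R$. We study the minima of
\[
\psi(w)=\int_{K\cap\Sp}g(\rho(w,y))\dd\sigma(y),\qquad w\in\Sp .
\]
Maurer \cite{Maurer} proved that the global minimizer is unique if $g$ is convex
on $[0,\pi/2]$, and that there is no other local minimum if $g$ is also concave
on $[\pi/2,\pi]$. For $\gamma>0$ consider the condition
\begin{equation}
(M-g)^{-1/\gamma}\text{ is convex on }[0,\pi/2)\text{ for some }M\ge g(\pi/2).
\tag{$C_\gamma$}
\end{equation}
It becomes weaker as $\gamma$ decreases. It holds for every $\gamma$ if $M-g$ is
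log-concave on $[0,\pi/2)$. This includes all of Maurer's costs, and also
saturating costs such as $-e^{-\lambda t^2}$ and $-e^{\lambda\cos t}$,
$\lambda>0$. We will prove the following.

\begin{itemize}
\item Under $(C_{n-1})$ the function $\psi$ has exactly one local minimum on
$\Sp$. No concavity on $[\pi/2,\pi]$ is needed.
\item On $\mathcal S^2$ the function $\psi$ has exactly two critical points, its
minimum and its maximum, for \emph{every} cost.
\item For $n\ge4$ the global minimizer need not be unique, even under
$(C_\gamma)$ with any given $\gamma<n-3$.
\end{itemize}

So $(C_\gamma)$ with a fixed $\gamma$ never suffices in all dimensions, while
log-concavity does. Condition $(C_{n-1})$ also makes the sublevel sets of $\psi$
convex within the intersection of $K$ and its dual cone, and for this conclusion
the value $n-1$ is optimal when $n\ge4$. For uniqueness alone we leave open the
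range $n-3\le\gamma<n-1$, $n\ge 4$.

The literature on spherical and Riemannian centroids
\cite{Galperin,Buss,Afsari} allows general mass distributions with restricted
support, but only special costs, such as $t^p$ with $p\ge1$. General costs are
treated in \cite{Aveni} for rotationally symmetric densities. In euclidean space
the analogue of our first result belongs to the theory of Pr\'ekopa, Borell,
Brascamp and Lieb \cite{Borell,BL}; see \cite{OS} for strict versions. That
argument uses joint convexity of the distance, which fails on the sphere. We
replace it by Lemma~\ref{caps}: the $(n-1)$-th root of the measure of the part
of $K$ in a cap is jointly concave in the center and the radius, provided that
the center lies in $K$ and the radius is at most $\pi/2$.

For arbitrary monotone kernels the model is Ibragimov's theorem on the line
\cite{Ibragimov}. Sakata \cite{Sakata} proved uniqueness for non-obtuse
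euclidean triangles and for certain bodies of revolution, under an additional
condition on the kernel. He asked about general convex bodies, allowing
conditions on the kernel if necessary (\cite{Sakata}, Remark 4.4). Our
counterexample shows that such conditions are necessary from $\R^3$ on. The use
of reflections to locate critical points is taken from \cite{Maurer}; euclidean
versions are in \cite{BM,OHara}. The idea of proving concavity only in the
region left over by the reflections appears in \cite{Sakata}.

\section{Halfspace learning with a pass mark}

In the learning model of \cite{Maurer} a target $u$ and examples
$x_1,\dots,x_m$ are drawn independently and uniformly from $\Sp$. The learner
sees the examples with their labels $y_i=\operatorname{sign}\ip{u}{x_i}$ and
returns a hypothesis $w\in\Sp$. Conditionally on the data, $u$ is uniform on the
unit vectors of the cone
\[
K=\{v:\ y_i\ip{v}{x_i}\ge0,\ 1\le i\le m\},
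\]
and $w$ misclassifies a uniform test point with probability $p=\rho(w,u)/\pi$.

Suppose that the learner is examined on $N$ independent test points, and passes
if it makes at most $j<N$ mistakes. Given $u$ and $w$, it fails with probability
\[
g(\rho(w,u))=\sum_{i>j}\binom Ni p^i(1-p)^{N-i}
=N\binom{N-1}{j}\int_0^p s^j(1-s)^{N-1-j}\dd s .
\]
A learning rule therefore has the best chance of passing exactly when it returns
a minimizer of the corresponding function $\psi$ for almost all data.

This cost is convex on $[0,\pi/2]$ only if $2j\ge N-1$. So the theorem of
\cite{Maurer} applies only if about half of the answers, or more, may be wrong.
But $1-g$ is the tail of a log-concave density, and is thus log-concave for all
$j$ and $N$. By Theorem~\ref{main}(ii) the optimal rule is unique up to null
sets for every pass mark, and its output is the only local minimum of $\psi$.

\section{Proof of the main result}

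On the circle, $\psi'$ is the difference of the values of $g$ at the distances
to the two ends of an arc. It vanishes only at the midpoint of the arc and at
its antipode. From now on $n\ge3$.

\begin{notation}\rm
We put $d=n-1$ and
\[
K_1=K\cap\Sp,\qquad \hat K=\{x:\ip xy\ge0\ \forall y\in K\},\qquad
D=K_1\cap\hat K .
\]
The set $D$ is geodesically convex, of diameter at most $\pi/2$. Geodesics have
constant speed, and $|Q|$ is the euclidean volume of a set $Q$. The function
\[
F(w,r)=\sigma\{y\in K_1:\rho(w,y)\le r\}
\]
is continuous, and equals $\sigma(K_1)$ if $w\in D$ and $r\ge\pi/2$. The letter
$\theta$ denotes a unit vector in $w^\perp$, and
\[
A(w,r)=\{\theta: w\cos r+\theta\sin r\in K\},\qquad
\beta(w,r)=\int_{A(w,r)}\theta\dd\theta .
\]
\end{notation}

With $b=\int_{K_1}y\dd\sigma(y)$, Fubini's theorem gives
\begin{align}
\psi(w)&=g(\pi)\sigma(K_1)-\int_0^\pi F(w,r)\dd g(r),\label{layer}\\
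\ip wb&=-\sigma(K_1)+\int_0^\pi F(w,r)\sin r\dd r.\label{moment}
\end{align}
The function $\ip{\cdot}{b}$ is positive on $D$, hence strictly concave along
nonconstant geodesics in $D$. This will rule out all cases of equality. Note
also that replacing $g$ by the cost $\tilde g(t)=-g(\pi-t)$ replaces $\psi(w)$
by $-\psi(-w)$.

\begin{lemma}\label{crit}
(i) $\psi$ is continuously differentiable, and
\[
\nabla\psi(w)=-\int_0^\pi\beta(w,r)\sin^{d-1}r\dd g(r).
\]

(ii) Let $w$ be a critical point, $z\perp w$ a unit vector and $V$ the
reflection in $z^\perp$. If $Vy\in K$ for all $y\in K$ with $\ip zy<0$, then
$VK=K$.

(iii) If $w$ is critical, then $w$ or $-w$ lies in $\hat K\cap\inte K$. If $K$
contains no line, this point also lies in $\inte\hat K$.
\end{lemma}

\begin{proof}
(i) For smooth $g$ differentiate under the integral and use polar coordinates
about $w$. In general choose smooth $g_j\to g$ uniformly. The set
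$I=\{r\in(0,\pi):\theta\in A(w,r)\}$ is an interval, so integration by parts
gives $|\int_I\sin^{d-1}r\dd(g_j-g)|\le4\|g_j-g\|_\infty$. Hence the gradients
converge uniformly to the stated expression.

(ii) By assumption $\ip z\cdot>0$ on $K\setminus VK$. With $A=A(w,r)$ we get
\[
\ip z{\beta(w,r)}=\int_{A\setminus VA}\ip z\theta\dd\theta\ge0 .
\]
If $VK\ne K$, the open set $(\inte K)\setminus VK$ is nonempty. The inequality
is then strict on an interval of radii, which contradicts (i).

(iii) A unit vector $z\in K\cap w^\perp$ satisfies the hypothesis of (ii),
because $Vy=y-2\ip zyz$. So $-z\in K$, and $z\notin\inte K$ as $K\ne\R^n$. Thus
$w^\perp$ misses $\inte K$, and after a change of sign $w\in\hat K$. If $K$
contains no line we even get $K\cap w^\perp=\{0\}$, so $w\in\inte\hat K$.
Clearly $-w\notin K$. If $w\notin\inte K$, the line $\R w$ misses $\inte K$, so
some $z\perp w$ has $\ip z\cdot>0$ on $\inte K$. By (i), neither $w$ nor $-w$ is
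then critical.
\end{proof}

Let $P(w)\subset w^\perp$ be the orthogonal projection of
$\{y\in K:\|y\|\le1\}$. It is a convex body which depends continuously on $w$.
If $w\in K_1$, then $K$ is stable under addition of positive multiples of $w$,
and therefore
\begin{equation}\label{proj}
A(w,r)=\{\theta:\theta\sin r\in P(w)\},\qquad 0<r\le\pi/2 .
\end{equation}
The next lemma shows that a moving cap meets $K_1$, up to second order, as a
moving euclidean ball meets $P(w)$.

\begin{lemma}\label{caps}
Let $w_t$ be a geodesic and $r_t=r+ct$.

(i) Suppose that $w=w_0\in K_1$ and $0<r<\pi/2$, and let $e$ be the velocity at
$t=0$. Let $B_t\subset w^\perp$ be the ball with center $te\cos r$ and radius
$\sin r+ct\cos r$, and put $E(t)=|P(w)\cap B_t|$. Then
$E(0)\ge F(w,r)\cos r$, and
\[
F(w_t,r_t)-F(w,r)=\frac{E(t)-E(0)}{\cos r}+o(t^2)\qquad(t\to0).
\]

(ii) $F(w_t,r_t)^{1/d}$ is concave in $t$ on every interval on which
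$w_t\in K_1$ and $0\le r_t\le\pi/2$.
\end{lemma}

\begin{proof}
(i) Write the radial function of $P(w)$ as $\sin\tau(\theta)$ with
$0\le\tau\le\pi/2$. By (\ref{proj}),
\[
E(0)=\int\!\!\int_0^{\min(\tau,r)}\sin^{d-1}s\,\cos s\dd s\dd\theta
\ge F(w,r)\cos r .
\]
For small $t$, let $s_t(\theta)$ be the distance from $w$, in direction
$\theta$, to the boundary of the cap with center $w_t$ and radius $r_t$. Let
$S_t(\theta)$ be the radial function of $B_t$. With $a=\ip e\theta$, the
spherical and euclidean laws of cosines give, uniformly in $\theta$,
\begin{align*}
s_t&=r+t(a+c)-\tfrac12t^2(\|e\|^2-a^2)\cot r+O(|t|^3),\\
S_t&=\sin r+t(a+c)\cos r-\tfrac12t^2(\|e\|^2-a^2)\frac{\cos^2r}{\sin r}+O(|t|^3).
\end{align*}
So $S_t=\ell(s_t)+O(|t|^3)$, where $\ell(s)=\sin r+(s-r)\cos r$. Put
$\Phi(s)=\int_0^s\sin^{d-1}$. Then
$F(w_t,r_t)-E(t)/\cos r=\int\Delta_t(\theta)\dd\theta$, where
\[
\Delta_t=\Phi(\min(\tau,s_t))-\frac{\min(\sin\tau,S_t)^d}{d\cos r}.
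\]
Since $\sin s=\ell(s)+O((s-r)^2)$, the function $\Phi(s)-\ell(s)^d/(d\cos r)$ is
constant up to an error $O(|s-r|^3)$. Choose $L$ so that $s_t$ and
$\arcsin S_t$ are within $L|t|$ of $r$. Then
\[
\Delta_t-\Delta_0=
\begin{cases}
0&\text{if }\tau<r-L|t|,\\
O(|t|^3)&\text{if }\tau>r+L|t|,\\
O(|t|^3+(\tau-r)^2)&\text{otherwise.}
\end{cases}
\]
The measure of $\{\theta:0<|\tau-r|\le L|t|\}$ tends to zero with $t$. Hence the
integral of $\Delta_t-\Delta_0$ is $o(t^2)$.

(ii) In the situation of (i), $E^{1/d}$ is concave near $0$ by the
Brunn--Minkowski inequality. So $E(t)\le E(0)(1+\kappa t)^d$ for some $\kappa$
and all small $t$. With $\lambda=E(0)/(F(w,r)\cos r)\ge1$ we obtain
\[
\frac{F(w_t,r_t)}{F(w,r)}\le1+\lambda d\kappa t+\lambda\binom d2\kappa^2t^2+o(t^2)
\le(1+\lambda\kappa t)^d+o(t^2).
\]
Any parameter value can play the role of $0$. Thus, as long as $0<r_t<\pi/2$,
the continuous function $f(t)=F(w_t,r_t)^{1/d}$ satisfies
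\[
\limsup_{h\to0}h^{-2}\bigl(f(t+h)+f(t-h)-2f(t)\bigr)\le0
\]
at every point. By Schwarz's criterion it is concave. The radii $0$ and $\pi/2$
follow by continuity.
\end{proof}

For $n=3$ we will need concavity of $F$ itself. Let $P\subset\R^2$ be a convex
body with $0\in\inte P$, and let $B$ be the closed disc of radius $R$ about $0$.
Call the pair $(P,R)$ \emph{one-sided} if both of the following hold.

\begin{enumerate}
\item[(a)] $P\cap\partial B$ lies in a closed half circle.
\item[(b)] There is a unit vector $a$ such that $y\in P\cap B$, $s>0$ and
$y+sa\in B$ imply $y+sa\in P$.
\end{enumerate}

By scaling, it suffices to check (b) for $y\in\inte(P\cap B)$ and
$y+sa\in\inte B$. Call $R$ \emph{regular} if it is not a local maximum value of
the radial function of $P$. All but countably many $R$ are regular.

\begin{lemma}\label{plane}
(i) If $R$ is regular and $(P,R)$ is not one-sided, then for every $e\in\R^2$
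the sets $Q_t=P\cap(B+te)$ satisfy $|Q_t|+|Q_{-t}|\le2|Q_0|$ for small $t$.

(ii) If $(P,R)$ is one-sided, there is a unit vector $v$ such that
$\ip v\cdot\ge0$ on $P\setminus B$ and
$\int_{\{\theta:\,s\theta\in P\}}\ip v\theta\dd\theta\ge0$ for all $s>0$.
\end{lemma}

\begin{proof}
(i) Write $h_Q$ for the support function of $Q$. We first find finitely many
unit vectors $\nu_i$ and weights $\lambda_i>0$ with $\sum\lambda_i\nu_i=0$, such
that $\sum\lambda_ih_{Q_t}(\nu_i)$ is constant for small $t$.

Suppose that (a) fails. By regularity $\partial B\cap\inte P$ is dense in
$\partial B\cap P$, so its convex hull contains $0$. Take the points $R\nu_i$ in
this set. Then $h_{Q_t}(\nu_i)=R+t\ip e{\nu_i}$ for small $t$, as required.

Suppose that (b) fails. Then for each $a$ some segment in direction $a$ leaves
$\inte P$ at a point of $\inte B$, and an outer normal $\nu$ of $P$ at that point
has $\ip a\nu>0$. So $0$ is in the convex hull of the outer unit normals at
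points of $\partial P\cap\inte B$. Take the $\nu_i$ among them. Then
$h_{Q_t}(\nu_i)=h_P(\nu_i)$ for small $t$.

Let $L$ be the polygon, possibly a segment, with edge normals $\nu_i$ and edge
lengths $\lambda_i$. The mixed area
$V(Q_t,L)=\frac12\sum\lambda_ih_{Q_t}(\nu_i)$ is a constant $\alpha>0$. Apply
Minkowski's inequality $V(X,Y)^2\ge|X||Y|$ to $Q_t+sL$ and $Q_{-t}+sL$ (a
classical device, see \cite{Schneider}, Chapter 7). With $c=2s\alpha+s^2|L|$ it
reads
\[
(V(Q_t,Q_{-t})+c)^2\ge(|Q_t|+c)(|Q_{-t}|+c).
\]
Letting $s\to\infty$ gives $2V(Q_t,Q_{-t})\ge|Q_t|+|Q_{-t}|$. As
$\frac12(Q_t+Q_{-t})\subseteq Q_0$,
\[
4|Q_0|\ge|Q_t|+2V(Q_t,Q_{-t})+|Q_{-t}|\ge2|Q_t|+2|Q_{-t}| .
\]

(ii) Use coordinates $(x,z)$ with $a=(0,1)$. By (b) the set $P\cap\partial B$
contains an open arc around $Ra$. It also contains the radial projection of
$P\setminus B$. Let $\Gamma$ be the smallest subarc of the half circle in (a)
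which contains $P\cap\partial B$. If $\Gamma\subset\{z\ge0\}$ take $v=a$. This
works because the reflection $z\mapsto-z$ then maps the lower half of $P$ into
$P$.

Otherwise we may assume that one end of $\Gamma$ is $Y=(x_0,-z_0)\in P$ with
$x_0,z_0>0$. Put $v=(z_0,x_0)/R$. Then $\ip v\cdot\ge0$ on $\Gamma$, hence on
$P\setminus B$. This settles the case $s>R$. Two further facts follow from (b).
First, $P\cap B\subset\{x\ge-x_0\}$, since a point further to the left could be
moved up to a point of $\Gamma$ with $\ip v\cdot<0$. Second, $P$ contains every
point of $B$ vertically above the segment $[0,Y]$.

Now take four points $(\pm x,\pm z)\in B$ with $x,z>0$, and sum $R\ip v\cdot$
over those which lie in $P$. It suffices to show that the sum is nonnegative. A
lower point can be in $P$ only together with the point above it. With
$\xi=z_0x$ and $\zeta=x_0z$, the right pair thus contributes $0$, $\xi+\zeta$ or
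$2\xi$, and the left pair contributes $0$, $\zeta-\xi$ or $-2\xi$. If $x>x_0$
the left pair contributes $0$, by the first fact. If $x\le x_0$ the second fact
gives $(x,z)\in P$, and also $(x,-z)\in P$ when $\zeta\le\xi$. So in this case
the right pair contributes at least $2\xi$.
\end{proof}

\begin{theorem}\label{main}
Let $K\ne\R^n$ be a closed convex cone with nonempty interior, and let
$g:[0,\pi]\to\R$ be continuous and strictly increasing.

(i) All critical points of $\psi$ lie in $D\cup(-D)$. All local minima lie in
$D$, and all local maxima lie in $-D$.

(ii) If $g$ satisfies $(C_{n-1})$, then $\psi$ has exactly one critical point in
$D$, and the sets $\{w\in D:\psi(w)\le c\}$ are geodesically convex.

(iii) If $K_1$ is centrally symmetric about one of its points, then this point
is the only critical point in $D$.

(iv) If $n=3$, then $\psi$ has exactly two critical points.

In each of the cases (ii), (iii) and (iv), the global minimizer is unique and
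$\psi$ has no other local minimum on $\Sp$.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{crit}(iii) and the symmetry $g\leftrightarrow\tilde g$, we only
have to exclude a local maximum at a point $w_0\in D\cap\inte K$. Let $h$ be
smooth, nondecreasing, and constant near $0$ and $\pi$. For $w\in K_1$ let
$\tau(\theta)\in[0,\pi]$ be the length of the initial arc in $K_1$ of the
meridian in direction $\theta$. The Laplacian of $h(\rho)$ is
$\sin^{1-d}\rho\,(h'\sin^{d-1})'(\rho)$, so
\[
\Delta_w\int_{K_1}h(\rho(w,y))\dd\sigma(y)
=\int h'(\tau)\sin^{d-1}\tau\dd\theta\ge0 .
\]
Let $\bar F(r)$ be the mean of $F(\cdot,r)$ over the sphere of small radius
$\epsilon$ about $w_0$. Apply the mean value inequality for subharmonic
functions and let $h$ tend to a step function. This gives
$\bar F(r)\le F(w_0,r)$ for all $r$. If $w_0$ were a local maximum,
(\ref{layer}) would force equality for all $r$. Then (\ref{moment}) would give
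$\ip{w_0}b\cos\epsilon=\ip{w_0}b$, which is false.

In particular the global minimum, which exists by compactness, is a critical
point in $D$, and the global maximum is one in $-D$. The last sentence of the
theorem therefore follows from the other parts.

\medskip
(ii) Let $w_t$, $0\le t\le1$, be a nonconstant geodesic in $D$ with
$\psi(w_1)\le\psi(w_0)$, and put $W(t)=M\sigma(K_1)-\psi(w_t)$. Both assertions
follow if we show that $W(t)\ge W(0)$ and $W'(0)>0$. We reduce this to one
dimension, and then use the standard transport proof of the
Borell--Brascamp--Lieb inequality.

For $0<v<v^*=\sigma(K_1)^{1/d}$ let
\[
q_t(v)=\min\{r:F(w_t,r)^{1/d}\ge v\}<\pi/2 .
\]
By Lemma~\ref{caps}(ii) this function is jointly convex in $(t,v)$. So is
$u_t(v)=(M-g(q_t(v)))^{-1/d}$, by $(C_d)$. The map $q_t$ carries the measure
$\mathrm d(v^d)$ to the distribution of $\rho(w_t,\cdot)$ on $K_1$. Hence
\[
W(t)=\int_0^{v^*}u_t(v)^{-d}\dd(v^d)>0 .
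\]
Let $\kappa=(W(1)/W(0))^{1/d}\ge1$. The integrands are positive and continuous,
so there is an increasing $C^1$ bijection $T$ of $(0,v^*)$ with
\[
u_1(T)^{-d}\,T^{d-1}T'=\kappa^du_0^{-d}\,v^{d-1}.
\]
Put
\[
T_t=(1-t)v+tT,\qquad G_t=\bigl((T_t/v)^{d-1}T_t'\bigr)^{1/d},\qquad
x=u_1(T)/u_0 ,
\]
and let $\mu$ be the measure $u_0^{-d}\dd(v^d)$, of mass $W(0)$. Substitute
$T_t$ in the integral for $W(t)$ and use $u_t(T_t)\le(1-t+tx)u_0$. This gives
\[
W(t)\ge\int\Bigl(\frac{G_t}{1-t+tx}\Bigr)^d\dd\mu .
\]
As a geometric mean of affine functions, $G_t$ is concave in $t$. Since $G_0=1$
and $G_1=\kappa x\ge x$, the integrand is at least $1$, and $W(t)\ge W(0)$.
Fatou's lemma and the inequality of the arithmetic and geometric means now give
\[
W'(0)\ge\int\bigl((d-1)T/v+T'-d\cdot x\bigr)\dd\mu\ge\int d(\kappa-1)x\dd\mu\ge0 .
\]

Suppose that $W'(0)=0$. Then $\kappa=1$ and $T'=T/v$. So $T$ is the identity and
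$u_1=u_0$. By convexity $u_{1/2}\le u_0$, and $u_t\le u_0-2t(u_0-u_{1/2})$ for
$t\le1/2$. Hence
\[
W(t)\ge W(0)+2td\int(1-u_{1/2}/u_0)\dd\mu ,
\]
which forces $u_{1/2}=u_0$. Thus $F(w_t,\cdot)$ is the same function for
$t=0,\frac12,1$. By (\ref{moment}) this contradicts the strict concavity of
$\ip{w_t}b$.

\medskip
(iii) We argue as in Anderson's theorem \cite{Anderson}. Let $K$ be invariant
under $Uy=2\ip y{w_0}w_0-y$, where $w_0\in K_1$, and let $w_1\in D$,
$w_1\ne w_0$. Then $w_{-1}=Uw_1\in D$, and $w_0$ is the midpoint of the geodesic
$w_t$, $|t|\le1$, which joins these points in $D$. For $0<r\le\pi/2$ the
function $f_t(r)=F(w_t,r)^{1/d}$ is positive, even and concave in $t$. So
$f_0\ge f_1$, and for $0\le t\le1$
\[
\psi(w_1)-\psi(w_t)\ge(1-t)\,d\int_0^{\pi/2}f_1^{d-1}(f_0-f_1)\dd g .
\]
If $w_1$ were critical we would get $f_{-1}=f_0=f_1$, and again a contradiction
to the strict concavity of $\ip{w_t}b$.

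\medskip
(iv) If $K_1$ is centrally symmetric about one of its points, apply (iii) to $g$
and $\tilde g$. Assume that it is not. Then $K$ contains no line, since wedges
and halfspaces are symmetric. Let $w\in D$ be critical. By Lemma~\ref{crit}(iii)
it is an interior point of $D$.

We claim that $w$ has a neighborhood $N$ such that no pair $(P(w'),\sin r)$ with
$w'\in N$ and $0<r<\pi/2$ is one-sided. If not, there are one-sided pairs
$(P(w_j),\sin r_j)$ with $w_j\to w$. Let $a_j$ and $v_j$ be the vectors in (b)
and in Lemma~\ref{plane}(ii). We may assume that $r_j\to r$ and $a_j\to a$. By
(\ref{proj}), and since $w_j\in D$ for large $j$, we have
$\ip{v_j}{\beta(w_j,s)}\ge0$ for all $s\in(0,\pi)$.

Suppose first that $K_1$ has a point at distance greater than $r$ from $w$. Then
it contains a small cap of such points. So there is an interval $I$ such that,
for $s\in I$ and large $j$, we have $s>r_j$ and the length of $A(w_j,s)$ exceeds
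a positive constant. These sets lie in the half circle $\ip{v_j}\cdot\ge0$.
Hence $\ip{v_j}{\beta(w_j,s)}$ exceeds a positive constant on $I$. By
Lemma~\ref{crit}(i) this contradicts $\nabla\psi(w_j)\to0$.

Therefore $P=P(w)$ lies in the disc $B$ of radius $\sin r$. Property (b) passes
to the limit, so reflection in $a^\perp$ maps $P\cap\{\ip a\cdot<0\}$ into $P$.
Since $w\in D$, we have $K_1=\{y+(1-\|y\|^2)^{1/2}w:y\in P\}$. So
Lemma~\ref{crit}(ii) applies, and $K$ and $P$ are symmetric in $a^\perp$. Now
(b) holds for both $a$ and $-a$, which means that
\[
P=B\cap\{x_1\le\ip z\cdot\le x_2\}
\]
for a unit vector $z$ orthogonal to $a$ and $w$. Choose the sign of $z$ so that
$x_1+x_2\ge0$. Then Lemma~\ref{crit}(ii) applies to $z$ as well. The two
reflections make $K_1$ centrally symmetric about $w$. This contradiction proves
the claim.

Take for $N$ a small open cap about $w$ inside $D$, and let $w_t$ be a
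nonconstant geodesic in $N$. By Lemma~\ref{caps}(i) with $c=0$ and
Lemma~\ref{plane}(i),
\[
\limsup_{h\to0}h^{-2}\bigl(F(w_{t+h},r)+F(w_{t-h},r)-2F(w_t,r)\bigr)\le0
\]
for every $t$ and all but countably many $r\in(0,\pi/2)$. By Fubini's theorem,
for almost every $r$ this holds at almost every $t$. By Lemma~\ref{caps}(ii) the
function $t\mapsto F(w_t,r)$ is the square of a positive concave function. So
its second derivative is a measure with nonpositive singular part. It follows
that $F(w_t,r)$ is concave in $t$ for almost every $r$, and by continuity for
every $r$.

By (\ref{layer}), $\psi(w_t)$ is convex. If it were affine on an interval, so
would be every $F(w_t,r)$, and then $\ip{w_t}b$. Thus $\psi$ is strictly convex
on $N$, and $\nabla\psi$ points outwards on small circles about $w$. Applying
this to $\tilde g$, we see that $\nabla\psi$ points inwards on small circles
about each critical point in $-D$. So all zeros of the continuous vector field
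$\nabla\psi$ on $\mathcal S^2$ are isolated and have index $+1$. By the
Poincar\'e--Hopf theorem there are exactly two.
\end{proof}

\textbf{Remark.} If both $g$ and $\tilde g$ satisfy $(C_{n-1})$, then $\psi$ has
exactly two critical points in any dimension. This holds for the costs of
Section 2.

\section{Counterexamples}

The examples are built in $\R^d$ and then placed in a small part of the sphere.
Let $Q\subset\R^d$ be a convex body and let $k=\varphi^{-\gamma}$, where
$\varphi$ is positive, smooth, convex and strictly increasing on $[0,\infty)$.
The map
\[
p_\epsilon(x)=(\epsilon x,1)/(1+\epsilon^2\|x\|^2)^{1/2}
\]
takes segments to geodesics. Let $K$ be the cone with $K_1=p_\epsilon(Q)$ and
let $g(r)=-k(r/\epsilon)$. Then $g$ satisfies $(C_\gamma)$ with $M=0$, and
$D=K_1$ for small $\epsilon$. As $\epsilon\to0$,
\begin{equation}\label{flat}
-\epsilon^{-d}\psi(p_\epsilon(x))\to W_Q(x):=\int_Qk(\|x-y\|)\dd y ,
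\end{equation}
uniformly for $x$ and $Q$ in a fixed ball.

\begin{theorem}
Let $n\ge4$.

(i) For $0<\gamma<n-3$ there are a cone $K$ and a smooth cost satisfying
$(C_\gamma)$ such that $\psi$ has more than one global minimizer.

(ii) For $0<\gamma<n-1$ there are a cone $K$ and a smooth cost satisfying
$(C_\gamma)$ such that some set $\{w\in D:\psi(w)\le c\}$ is not convex.
\end{theorem}

\begin{proof}
Write points of $\R^d$ as $(y,z)$, where $z\in\R$ and
$y=(y_1,y')\in\R\times\R^{d-2}$. In both parts we are free to increase $\gamma$
within the stated range.

(i) The idea is to add an arbitrary linear term to a non-concave potential, by
slightly tilting the faces of a thin plate. We have $\gamma<d-2$, and we assume
$\gamma\ge1$ if $d\ge4$. For $\kappa>0$ let
\[
P=\{y:\|y'\|/\kappa\le y_1\le1\},\qquad V(t)=\int_P\|y-te_1\|^{-\gamma}\dd y .
\]
For $0\le t<1$, integration in $y_1$ shows that $V'(t)$ is continuous and is a
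positive multiple, depending only on $\kappa$ and $d$, of
\[
\int_0^1\Bigl[\bigl((s-t)^2+\kappa^2s^2\bigr)^{-\gamma/2}
-\bigl((1-t)^2+\kappa^2s^2\bigr)^{-\gamma/2}\Bigr]s^{d-3}\dd s .
\]
As $\kappa\to0$ this integral tends to
\[
J(t)=\int_0^1|s-t|^{-\gamma}s^{d-3}\dd s-\frac{(1-t)^{-\gamma}}{d-2}.
\]
Here $J(0)$ is finite. If $d\ge4$ then $J(t)=\infty$ for $0<t<1$. If $d=3$ then
$J(t)=J(0)+t^{1-\gamma}/(1-\gamma)+O(t)$. So we can fix $\kappa$ such that $V$
is not concave on $(0,1)$. Choose $t_0$ and $t_\pm=t_0\pm h$ in $(0,1)$, $h>0$,
with
\[
2V(t_0)<V(t_-)+V(t_+).
\]
Fix $R>0$ such that $P$ contains the balls of radius $R$ about $t_0e_1$ and
$t_\pm e_1$. Put $H=4|P|R^{-\gamma}$ and $\Lambda=2H/h$.

Let $\chi$ be smooth and convex, with $\chi(r)=0$ for $r\le1$ and $\chi(r)=r-2$
for $r\ge3$. Take
\[
\varphi(r)=\delta^{d/\gamma}(1+r)+\delta\chi(r/\delta),\qquad
Z=\int_{\|y\|\le R}k(\|y\|)\dd y ,
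\]
the integral being over a ball in $\R^{d-1}$. As $\delta\to0$ we have
$Z\to\infty$, and $k(r)\to r^{-\gamma}$ uniformly for $r\ge R$. For
$|\lambda|\le\Lambda$ and $0\le t\le1$ define
\[
f_\lambda(y)=1+\lambda y_1/Z,\qquad
U_\lambda(t)=\int_Pf_\lambda(y)k(\|y-te_1\|)\dd y-Z .
\]
For small $\delta$ we have $\frac12\le f_\lambda\le2$ within distance $R$ of
$P$. The integral of $f_\lambda(y)k(\|y-te_1\|)$ over the whole ball of radius
$R$ about $te_1$ is $Z+\lambda t$. Hence $U_\lambda(t)\le\lambda t+H$ for all
$t$, if $\delta$ is small. At the three points $t_0,t_\pm$ we also have
$U_\lambda(t)\ge\lambda t$, and
\[
U_\lambda(t)\to\lambda t+V(t)-\int_{\|y\|\le R}\|y\|^{-\gamma}\dd y
\]
uniformly in $\lambda$. So we can fix $\delta$ such that
\begin{equation}\label{three}
\begin{gathered}
U_\lambda(t_0)<\max\{U_\lambda(t_-),U_\lambda(t_+)\}\quad
\text{for }|\lambda|\le\Lambda,\\
\max_{[0,t_0]}U_\Lambda<U_\Lambda(t_+),\qquad
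\max_{[t_0,1]}U_{-\Lambda}<U_{-\Lambda}(t_-).
\end{gathered}
\end{equation}

Consider the convex bodies
$Q_\lambda=\{(y,z):y\in P,\ |z|\le\eta f_\lambda(y)\}$. As $\eta\to0$ we have
$W_{Q_\lambda}(te_1)/(2\eta)\to Z+U_\lambda(t)$, uniformly in $t$ and $\lambda$.
Fix a small $\eta$ and then a small $\epsilon$, and let $\psi_\lambda$ belong to
$p_\epsilon(Q_\lambda)$. By (\ref{flat}), the inequalities (\ref{three}) hold
with $-\psi_\lambda(p_\epsilon(te_1))$ in place of $U_\lambda(t)$.

Suppose that every $\psi_\lambda$ had a unique global minimizer. It lies in
$p_\epsilon(Q_\lambda)$ and is fixed by the symmetry $(y',z)\mapsto(-y',-z)$. So
it equals $p_\epsilon(t(\lambda)e_1)$ for some $t(\lambda)\in[0,1]$. Uniqueness
and compactness make $t(\lambda)$ continuous. But (\ref{three}) shows that
$t(-\Lambda)<t_0<t(\Lambda)$ and that $t(\lambda)$ never equals $t_0$, a
contradiction.

\medskip
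(ii) Assume that $d-1<\gamma<d$ and take $\varphi(r)=1+r$. For $|a|\le1$ and
$l>1$ let
\[
P(a,l)=\{y:\|y'\|-a\le y_1\le l\},\qquad
\Psi(a,l)=\int_{P(a,l)\times\R}k(\|(y,z)\|)\dd y\dd z .
\]
As $l\to\infty$ we have, uniformly in $a$ and with a constant $c>0$,
\[
l^{\gamma+1-d}\,\partial_l\Psi\to c,\qquad
\partial_a\Psi\to J(a):=\int_{\R^{d-1}}k\bigl(\|(\|y'\|-a,y',z)\|\bigr)\dd y'\dd z .
\]
The last integral converges because $\gamma>d-1$. The function $J$ is $C^1$, and
$J'(0)>0$ since $k'<0$. Fix $a_0\in(0,\frac12)$ such that $J$ is strictly
increasing on $[0,2a_0]$, and put
\[
l(a)=L-aJ(a_0)L^{\gamma+1-d}/c .
\]
Since $\gamma<d$, we have $l(a)/L\to1$ as $L\to\infty$. So the derivative of
$\Psi(a,l(a))$ tends uniformly to $J(a)-J(a_0)$. Fix $L$ so large that
$\Psi(a,l(a))$ is smaller at $a_0$ than at both $0$ and $2a_0$.

The set $Q=\{(y,z):|\eta z|\le1,\ y\in P(\eta z,l(\eta z))\}$ is a convex body.
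It contains the points $x_a=(0,a/\eta)$ for $0\le a\le2a_0$. By dominated
convergence $W_Q(x_a)\to\Psi(a,l(a))$ as $\eta\to0$. So for small $\eta$ the
value of $W_Q$ at the midpoint of $[x_0,x_{2a_0}]$ is less than its values at
both ends. Now apply (\ref{flat}).
\end{proof}

\textbf{Remark.} The last step in the proof of (i) applies equally to
$W_{Q_\lambda}$, whose maximizers lie in $Q_\lambda$. So for every $d\ge3$ there
are a convex body in $\R^d$ and a smooth, strictly decreasing kernel whose
potential has more than one global maximizer.

\end{document}
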